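# Convergence Rates in Any Dimension for Two-Block Gibbs Samplers with Gamma Conditionals

Claude

*Autonomous unpublished manuscript*

**Summary.** We study Gibbs samplers that alternate between two blocks of conditionally independent gamma variables with fixed shapes. We assume that the target is proper and that the shapes in one block are at least one. The class includes standard samplers for hierarchical and crossed Poisson models and for the Bradley–Terry model. From any starting point, the total variation distance of that block after $k$ iterations is at most $\kappa\sqrt{2mB}\,\rho^k$. Here $\rho$ is the exact convergence rate, $m$ and $B$ are the size and total shape of the block, and $\kappa$ is the median factor by which the start misses a draw from the target in its worst coordinate. Under a condition consisting of $2m$ explicit inequalities, we bound $\rho$ on both sides, *a priori*, in terms of the rate of the EM algorithm. When the shapes are large compared with the square of an explicit EM time scale, the two spectral gaps agree to first order, whatever the dimension. Under further regularity conditions we locate a cutoff.

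**Keywords.** Gibbs sampler; Convergence rate; Coupling; EM algorithm; Hierarchical Poisson model; Bradley–Terry model; Cutoff.

## 1. Introduction.

A user of Markov chain Monte Carlo would like to know in advance how many iterations will be enough. Rosenthal (1995) and Meyn and Tweedie (1994) obtained rigorous answers from drift and minorization conditions. Rosenthal worked through two Gibbs samplers, one with normal conditionals and one with gamma conditionals (the pump failure model), and found the answers conservative. The loss can grow rapidly with the dimension. Qin and Hobert (2021) showed that, for single-step conditions, this is inherent in the method.

Normal conditionals are now well understood, because the sampler is then a linear autoregression (Amit, 1991; Roberts and Sahu, 1997; Papaspiliopoulos et al., 2020). Its rate can be read from a matrix, and a poor starting point costs only a logarithmic factor. The purpose of this paper is to obtain results of the same kind for gamma conditionals, where the sampler is nonlinear.

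Several lines of work bear on this problem. Many papers prove geometric ergodicity of hierarchical samplers without identifying the rate, for example Román and Hobert (2012). Møller (1999) and Wilson (2000) use the monotonicity of gamma updates for perfect simulation. Jovanovski and Madras (2017), the closest predecessor, use it to bound the convergence of gamma variables arranged in a line. Ascolani and Zanella (2024) obtain dimension-free mixing times for two-level models with a fixed number of hyperparameters, asymptotically for random data and from suitable initial laws. Ascolani et al. (2024) prove entropy contraction for random scans when the negative log density is smooth and strongly convex, which ours is not. Sahu and Roberts (1999) relate the Gibbs and EM rates through a normal approximation. To our knowledge, no earlier result gives the exact rate with a polynomial prefactor for the class considered here, or a dimension-free comparison with EM.

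In section 2, we define the class. We assume throughout that the target is proper and that the shapes in one block are at least one.

In section 3, we prove that the chain converges from every point at its exact $L^2$ rate, with the prefactor given in the summary (Theorem 3). The usual spectral bound has a prefactor that is typically exponential in $B$. The improvement comes from showing that the derivative of the sampler along a *stationary* path controls every other path.

In section 4, we determine the spectral gap up to a factor of order $\log(m+1)$ from the posterior covariance (Theorem 5). Under an explicit condition $(*)$, we then give two-sided bounds that require neither integration nor simulation (Theorem 9).

In section 5, we treat three examples. In section 6, we show that for large shapes the Gibbs and EM gaps agree to first order in any dimension (Theorem 10). With an additional condition on the leading EM eigenvector, we prove cutoff from starts a constant factor above the mode (Theorem 11). All proofs are in the Appendix.

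## 2. Gibbs samplers with gamma conditionals.

Write $G(a,r)$ for the gamma law with shape $a$ and rate $r$. Our target on $(0,\infty)^{n+m}$ is

$$\pi(x,y)\;\propto\;\prod_{i=1}^n x_i^{a_i-1}\prod_{j=1}^m y_j^{b_j-1}\,\exp\Big(-\sum_i\delta_ix_i-\sum_j\eta_jy_j-\sum_{i,j}t_{ij}x_iy_j\Big).\tag{1}$$

**Standing assumptions.** The function (1) is integrable, $a_i>0$, $b_j\ge1$, and $\delta_i,\eta_j,t_{ij}\ge0$.

Put $r_i(y)=\delta_i+\sum_jt_{ij}y_j$ and $\tilde r_j(x)=\eta_j+\sum_it_{ij}x_i$. These are positive, by integrability. The Gibbs sampler is

$$X_i^{(k)}=G_i^{(k)}/r_i(Y^{(k-1)}),\qquad Y_j^{(k)}=\tilde G_j^{(k)}/\tilde r_j(X^{(k)}),\tag{2}$$

with independent $G_i^{(k)}\sim G(a_i,1)$ and $\tilde G_j^{(k)}\sim G(b_j,1)$. Conversely, if each block is conditionally a product of gamma laws with fixed shapes, then the exponent is affine in each block, and the density has the form (1).

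We also write $\pi$ for the marginal law of $Y$, and $P$ for the kernel of the $Y$-chain. A total variation bound for $Y^{(k)}$ applies to the full chain one iteration later. The operator $P$ is self-adjoint and nonnegative on $L^2(\pi)$ (Liu et al., 1994). Its norm $\rho$ on functions of mean zero satisfies

$$1-\rho=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi f},\qquad \mathcal E(f)=\langle f,(I-P)f\rangle=E_\pi\mathrm{Var}(f(Y)\mid X).$$

Set $B=\sum_jb_j$, $b_0=\min_jb_j$ and $D=\mathrm{diag}(b_1,\dots,b_m)$. Products, ratios and inequalities of vectors are taken coordinatewise.

The density of $v=\log y$ is proportional to $e^{-W}$, where

$$W(v)=\sum_j(\eta_jy_j-b_jv_j)+\sum_ia_i\log r_i(y).$$

Let $p_{ij}=t_{ij}y_j/r_i(y)$ and $p_{i0}=\delta_i/r_i(y)$, so that $\sum_{j\ge0}p_{ij}=1$. Derivatives $\partial_j$ are always with respect to $v_j$. Then

$$\partial_jW=N_j(y)-b_j,\qquad N_j(y)=\eta_jy_j+\sum_ia_ip_{ij}.$$

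The Hessian $K(y)$ of $W$ has entries $N_j1_{j=l}-\sum_ia_ip_{ij}p_{il}$. With the convention $u_0=0$,

$$u^TK(y)u=\sum_j\eta_jy_ju_j^2+\sum_ia_i\sum_{0\le j<l\le m}p_{ij}p_{il}(u_j-u_l)^2.\tag{3}$$

The inner sum is a variance, and equals $\min_z\sum_{j\ge0}p_{ij}(u_j-z)^2$.

The null space of $K(y)$ does not depend on $y$, and $W$ is affine along it. By integrability it is trivial. Thus $K(y)$ is positive definite with nonpositive off-diagonal entries, so **$K(y)^{-1}$ has nonnegative entries**. Also $K(y)\mathbf 1\ge\eta y\ge0$.

The function $W$ has a unique minimum, at the solution $y^*$ of $N(y^*)=b$. Replacing the gamma variables in (2) by their means gives the EM algorithm for this mode. In logarithmic coordinates its Jacobian at $y^*$ is the nonnegative matrix

$$Q=I-D^{-1}K_*,\qquad K_*=K(y^*).$$

The *EM rate* $\rho_*$ is the largest eigenvalue of $Q$. As quadratic forms, $(1-\rho_*)D\preceq K_*\preceq D$.

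## 3. Convergence from an arbitrary starting point.

Fix the gamma variables in (2), and let $J^{(k)}(y)$ be the Jacobian matrix of $\log Y^{(k)}$ with respect to $\log Y^{(0)}$, at $Y^{(0)}=y$. Ordinarily such a derivative describes only nearby paths. Here it bounds all of them.

**Lemma 1.** *The matrix $J^{(k)}(y)$ is nonnegative, with row sums at most one. If $Y^{(k)}$ and $Y'^{(k)}$ use the same gamma variables and start at any points $y$ and $y'$, then*

$$\frac{Y'^{(k)}}{Y^{(k)}}-\mathbf 1\le J^{(k)}(y)\Big(\frac{y'}{y}-\mathbf 1\Big),\qquad \frac{Y^{(k)}}{Y'^{(k)}}-\mathbf 1\le J^{(k)}(y)\Big(\frac{y}{y'}-\mathbf 1\Big).$$

Both inequalities use the derivative along the same path, which we may take to be stationary. Its mean is then governed by the spectrum of $P$.

**Lemma 2.** *If $Y^{(0)}\sim\pi$, then*

$$E\sum_j\sqrt{b_j}\,\big(J^{(k)}(Y^{(0)})\mathbf 1\big)_j\le\sqrt{2mB}\,\rho^k.$$

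These two lemmas give our first main result.

**Theorem 3.** *Let $y$ be any starting point, and choose $\kappa\ge1$ so that*

$$\pi\big(\kappa^{-1}\le Y_j/y_j\le\kappa\ \text{ for all } j\big)\ge1/2.$$

*Then for all $k\ge1$,*

$$\|P^k(y,\cdot)-\pi\|_{\rm var}\;\le\;\kappa\,\sqrt{2mB}\;\rho^k .$$

**Remarks.**

1. The rate cannot be improved. Suppose that $\|P^k(y,\cdot)-\pi\|_{\rm var}\le M(y)r^k$ for all $y$ and $k$, with $M$ finite. A bounded $f$ of mean zero supported on a sublevel set of $M$ has $\langle f,P^kf\rangle=O(r^k)$, so its spectral measure is carried by $[0,r]$. Such $f$ are dense among functions of mean zero, so $r\ge\rho$.
2. The prefactor has no explicit dependence on $n$, the $a_i$, or the interactions $t_{ij}$. In particular, the interactions need not be weak.
3. The last step of the proof is a form of one-shot coupling (Roberts and Rosenthal, 2002). Relating correlations to a substochastic linearized evolution follows an idea of Helffer and Sjöstrand (1994).

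## 4. Bounding the rate $\rho$.

We compare the sampler with a diffusion. A *test function* is a smooth, compactly supported function of $v$. Set

$$Lg=\sum_j\frac{\partial_j^2g-(N_j-b_j)\partial_jg}{b_j},\qquad \mathcal D(g)=E_\pi\sum_j\frac{(\partial_jg)^2}{b_j},\qquad \mathcal H(g)=E_\pi\sum_{j,l}\frac{(\partial_j\partial_lg)^2}{b_jb_l}.$$

**Lemma 4.** *If $\mathcal D(g)+\mathcal H(g)\le A\,E_\pi(Lg)^2$ for every test function $g$, then $1/(1-\rho)\le(1+b_0^{-1/2})A$.*

The proof uses duality and Bochner's identity, as in Hörmander's $L^2$ method; see Barthe and Cordero-Erausquin (2013). A first consequence needs no further assumption.

**Theorem 5.** *Let $\Lambda$ be the largest eigenvalue of the covariance matrix of $(\sqrt{b_j}\log Y_j)_j$ under $\pi$. There is a universal constant $C_0$ such that*

$$\frac{\Lambda}{1+1/b_0}\;\le\;\frac1{1-\rho}\;\le\;C_0\,\Lambda\log(m+1).$$

Both $\Lambda$ and $\kappa$ depend on $\pi$. To get bounds in advance, we ask for two positive vectors $y^+,y^-$ and a number $q\ge1$ such that

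$$(*)\qquad N_j(y^+)\ge b_j+q,\qquad N_j(y^-)\le b_j-q\qquad(1\le j\le m).$$

Natural candidates are the EM fixed points with $b_j$ replaced by $b_j\pm q$. Given $(*)$, define

$$\Gamma=\max_j\frac{y_j^+}{y_j^*}\cdot\max_j\frac{y_j^*}{y_j^-},\qquad T=\max_{\pm}\max_j\big(K(y^\pm)^{-1}b\big)_j .$$

The number $\Gamma$ measures the sensitivity of the mode to the shapes, and $T$ is an EM time scale. Although $(*)$ concerns only two points, the next lemma turns it into a global drift condition.

**Lemma 6.** *For all positive vectors $y$ and $\bar y$,*

$$\frac y{\bar y}\big(N(y)-N(\bar y)\big)\ge K(\bar y)\Big(\frac y{\bar y}-\mathbf 1\Big),\qquad \frac{\bar y}y\big(N(\bar y)-N(y)\big)\ge K(\bar y)\Big(\frac{\bar y}y-\mathbf 1\Big).$$

Write $\xi_j=y_j/y_j^+$ and $\zeta_j=y_j^-/y_j$, with $\xi_0=\zeta_0=1$.

**Lemma 7.** *Under $(*)$, we have $y^-\le y^*\le y^+$, $E_\pi\xi_j^q\le1$, $E_\pi\zeta_j^q\le1$, and*

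$$\Gamma^{-1}K_*^{-1}\preceq\mathrm{Cov}_\pi(\log Y)\preceq\Gamma K_*^{-1}.$$

In high dimensions, some coefficients of (3) will typically be far below their values at the mode. The following lemma deals with each coefficient separately, which avoids a union bound.

**Lemma 8.** *Assume $(*)$. Let $S$ be a convex combination of the functions $1$, $\xi_j$ and $\zeta_j$. For $0<\epsilon<1$ and every test function $g$,*

$$E_\pi g^2\le\frac T{\epsilon q}\,\mathcal D(g)+(1-\epsilon)^{-4}E_\pi(S^{-4}g^2).$$

We can now state the *a priori* bound.

**Theorem 9.** *Assume $(*)$, let $0<\epsilon<1$, and set*

$$\Delta=(1+b_0^{-1/2})\max\Big\{1+\frac T{\epsilon q},\ \frac{\Gamma^2}{(1-\epsilon)^4}\Big\}.$$

*Then*

$$\frac{1-\rho_*}{\min\{\Delta,\ C_0\Gamma\log(m+1)\}}\;\le\;1-\rho\;\le\;(1+1/b_0)\,\Gamma\,(1-\rho_*).$$

*Moreover, for every starting point $y$ and every $k\ge1$,*

$$\|P^k(y,\cdot)-\pi\|_{\rm var}\le(4m)^{1/q}\sqrt{2mB}\;\max_j\max\Big\{\frac{y_j^+}{y_j},\frac{y_j}{y_j^-}\Big\}\;\Big(1-\frac{1-\rho_*}{\Delta}\Big)^k.$$

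## 5. Examples.

**Example #1. Pump failures.** This is the hierarchical Poisson example of Rosenthal (1995), with the data of Gelfand and Smith (1990). The $x_i$ are the ten failure rates and $y$ is their common rate parameter. Thus $m=1$, $b=18.03$, $\eta=1$ and $t_{i1}=1$. The $\delta_i$ are the operating times

$$94.32,\ 15.72,\ 62.88,\ 125.76,\ 5.24,\ 31.44,\ 1.048,\ 1.048,\ 2.096,\ 10.48,$$

and the $a_i-1.802$ are the counts $5,1,5,14,3,19,1,1,4,22$.

To the digits shown, $y^*=2.425$, $\rho_*=0.327$, and

$$N(2.85)=20.07,\quad N(2.03)=15.97,\quad K(2.85)=13.23,\quad K(2.03)=11.00.$$

So $(*)$ holds with $q=2$, $\Gamma<1.405$ and $T<1.64$. Taking $\epsilon=0.21$ gives $\Delta<6.27$, and hence

$$\|P^k(y,\cdot)-\pi\|_{\rm var}\le12.1\,\max\{2.85/y,\ y/2.03\}\,(0.893)^k.$$

The 1995 analysis, which used numerical integration, gave the rate $0.976$. Our constants are presumably still conservative for ten pumps. Section 6 shows that the loss disappears as the number of pumps grows, for bounded data.

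**Example #2. Crossed Poisson effects.** Let the count in cell $(i,j)$ be Poisson with mean $t_{ij}x_iy_j$, where the exposures $t_{ij}\ge0$ follow any design. Take independent priors $x_i\sim G(\alpha,\alpha)$ and $y_j\sim G(\beta,\beta)$, with $\beta\ge2$. Then $a_i-\alpha$ and $b_j-\beta$ are the row and column totals. Put

$$R=1+\max_j\sum_i\frac{a_it_{ij}}{\alpha\beta}.$$

Since $\beta y\le N(y)\le R\beta y$, condition $(*)$ holds with $q=1$, $y^+=3b/(2\beta)$ and $y^-=b/(2R\beta)$. Also $b/R\le\beta y^*\le b$, so $\Gamma\le3R^2$ and $1-\rho_*\ge1/R$. From $K(y^\pm)\mathbf 1\ge b/(2R)$ we get $T\le2R$. With $\epsilon=1/2$ and the start $y=b/\beta$,

$$\|P^k(y,\cdot)-\pi\|_{\rm var}\le8mR\sqrt{2mB}\,\Big(1-\frac1{288R^5}\Big)^k.$$

Thus, for fixed priors, $O(\log B)$ iterations suffice for every design with bounded row totals and bounded total exposure per column.

**Example #3. Paired comparisons.** Player $j$ beats player $l$ with probability $y_j/(y_j+y_l)$, and the $y_j$ have independent $G(\beta,\beta)$ priors. The sampler of Caron and Doucet (2012), without a rescaling step, has one variable $x_i$ for each pair $i=\{j,l\}$ that has met. Here $a_i$ is the number of meetings, $t_{ij}=t_{il}=1$, $\delta_i=0$, $\eta_j=\beta$, and $b_j-\beta$ is the number of wins of $j$.

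Suppose that $\beta y_j^*\ge2$ for all $j$, and put $R=\max_jb_j/(\beta y_j^*)$. Since $N(cy^*)=b+(c-1)\beta y^*$, we may take $y^\pm=(1\pm\frac12)y^*$ and $q=1$. Then $\Gamma=3$ and $T\le2R$. Summing $N(y^*)=b$ gives $\sum_jy_j^*=m$, and (3) then gives $1/R\le1-\rho_*\le m\beta/B$. Hence, for every comparison graph,

$$\frac{2B}{9m\beta}\le\frac1{1-\rho}\le R\,\min\{8R+288,\ 3C_0\log(m+1)\}.$$

When the ratios $b_j/y_j^*$ are of comparable size, the two sides differ by a factor $O(\log m)$.

## 6. Bounds that use only the mode.

For large shapes, condition $(*)$ is automatic. Define

$$T_*=\max_j(K_*^{-1}b)_j=\max_j\sum_{k\ge0}(Q^k\mathbf 1)_j\;\ge1 .$$

**Theorem 10.** *Let $\omega=(T_*^2/b_0)^{1/3}$, and suppose that $\omega\le1/2$. Then*

$$(1-\omega)^9\le\frac{1-\rho}{1-\rho_*}\le(1+\omega)^3.$$

*If $\kappa_*^{-1}\le y_j/y_j^*\le\kappa_*$ for all $j$, then for $k\ge1$,*

$$\|P^k(y,\cdot)-\pi\|_{\rm var}\le5\kappa_*\,m^{1/2+\omega}B^{1/2}\rho^k .$$

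No relation between $b_0$ and the dimensions $m,n$ is required. In particular, the posterior may be far from normal in total variation.

With more regularity, the mixing time is determined to first order.

**Theorem 11.** *Consider a sequence of models with $B\to\infty$ and $b_0/\log B\to\infty$. Suppose that $\rho_*$ stays in a compact subset of $(0,1)$, and that $Q\phi=\rho_*\phi$ for a vector with $1\le\phi_j\le C$, where $C$ is fixed. Let the starting points satisfy $2\le y_j/y_j^*\le C$, and put*

$$k_*=\frac{\log B}{2\log(1/\rho_*)} .$$

*Then for each $c\in(0,1)$, the distance $\|P^k(y,\cdot)-\pi\|_{\rm var}$ tends to $1$ for $k=\lfloor(1-c)k_*\rfloor$, and to $0$ for $k=\lceil(1+c)k_*\rceil$.*

**Remark.** In this setting the running time guaranteed by Theorem 10 is at most $(2+o(1))k_*$, because $m\le B$. It is $(1+o(1))k_*$ when $m=B^{o(1)}$.

The latter case includes the pump model with $n\to\infty$ and fixed hyperparameters, provided that the operating times and the average count are bounded away from zero and infinity. Indeed, $N(y^*)=b$ then keeps $y^*$ bounded away from zero and infinity, so $\rho_*=\sum_ia_ip_{i1}(y^*)^2/b$ stays away from $0$ and $1$.

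## 7. Conclusions.

Under our standing assumptions, the spectral rate of a two-block gamma sampler governs convergence from every point, with prefactor $\kappa\sqrt{2mB}$. Under $(*)$, deterministic calculations bound that rate on both sides.

The results have limits. Condition $(*)$ forces $Y_j$ and $1/Y_j$ to have finite means, so for heavier tails only Theorems 3 and 5 apply. The cost $\log\kappa$ is substantial when the posterior spans many orders of magnitude. We have not treated unknown shapes or interactions among three or more blocks.

## Appendix: Proofs.

**Proof of Lemma 1.** Take $k=1$, with intermediate values $x$ and $x'$. Let $u=y'/y$ and $u_0=1$. Put $\tilde p_{ji}=t_{ij}x_i/\tilde r_j(x)$ and $\tilde p_{j0}=\eta_j/\tilde r_j(x)$. The gamma variables cancel in ratios, leaving

$$\frac{x_i}{x_i'}=\sum_{l\ge0}p_{il}u_l,\qquad \frac{Y_j^{(1)}}{Y_j'^{(1)}}=\tilde p_{j0}+\sum_i\tilde p_{ji}\frac{x_i'}{x_i}.$$

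Differentiating at $u=\mathbf 1$ gives $J_{jl}^{(1)}=\sum_i\tilde p_{ji}p_{il}$, which is nonnegative and substochastic.

The reciprocal of an average is at most the average of the reciprocals. Applying this to the second identity gives $Y'^{(1)}/Y^{(1)}\le\mathbf 1+J^{(1)}(u-\mathbf 1)$. Applying it instead to the first gives $Y^{(1)}/Y'^{(1)}\le\mathbf 1+J^{(1)}(1/u-\mathbf 1)$. Nonnegative matrices preserve inequalities, so the chain rule extends both statements to all $k$. ∎

**Proof of Lemma 2.** The logarithm of a $G(b,r)$ variable has variance $\sum_{h\ge0}(b+h)^{-2}$, which lies between $1/b$ and $1/b+1/b^2$. Hence

$$\sum_j\frac{c_j^2}{b_j}\le\mathcal E(c\cdot v)\le\Big(1+\frac1{b_0}\Big)\sum_j\frac{c_j^2}{b_j}.\tag{4}$$

Let $f(v)=\sum_j\sqrt{b_j}\,v_j$. It is in $L^2(\pi)$, since $v$ has a log-concave law, and $\mathcal E(f)\le2m$. Put $F=P^kf$. By Lemma 1, $f(\log Y^{(k)})$ is a uniformly Lipschitz function of the initial $v$. So $F$ is finite everywhere and has a bounded continuous gradient. The quantity to be bounded is $E_\pi\sum_j\partial_jF$.

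Under the joint law (1), the variables $Z_j=\tilde r_j(X)Y_j$ are independent $G(b_j,1)$, and independent of $X$. Integration by parts conditionally on $X$ gives

$$E\Big(\sum_j\partial_jF\;\Big|\;X\Big)=E\Big(F\sum_j(Z_j-b_j)\;\Big|\;X\Big)\le\sqrt{B\,\mathrm{Var}(F\mid X)}.$$

Thus $E_\pi\sum_j\partial_jF\le\sqrt{B\,\mathcal E(F)}$. The spectral theorem gives $\mathcal E(P^kf)\le\rho^{2k}\mathcal E(f)$, which completes the proof. ∎

**Proof of Theorem 3.** Along the path of laws $\bigotimes_jG(b_j,r_je^{sw_j})$, $0\le s\le1$, the score has variance $\sum_jb_jw_j^2$. So the endpoints are within $\frac12(\sum_jb_jw_j^2)^{1/2}$ in total variation.

Couple two chains as in Lemma 1, and put

$$w_j=\log\frac{Y_j'^{(k)}}{Y_j^{(k)}}=\log\frac{\tilde r_j(X^{(k)})}{\tilde r_j(X'^{(k)})}.$$

Conditioning on everything except $\tilde G^{(k)}$ gives

$$\|\mathcal L(Y'^{(k)})-\mathcal L(Y^{(k)})\|_{\rm var}\le E\min\Big\{1,\ \tfrac12\Big(\sum_jb_jw_j^2\Big)^{1/2}\Big\}.\tag{5}$$

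Let $\nu$ be $\pi$ conditioned on the event in the theorem, so that $\nu\le2\pi$. Start $Y'$ at $y$ and $Y$ from $\nu$. By Lemma 1,

$$|w_j|\le e^{|w_j|}-1\le(\kappa-1)\big(J^{(k)}(Y^{(0)})\mathbf 1\big)_j .$$

Bound the square root in (5) by $\sum_j\sqrt{b_j}|w_j|$, and use $\nu\le2\pi$ and Lemma 2. This yields

$$\|P^k(y,\cdot)-\nu P^k\|_{\rm var}\le(\kappa-1)\sqrt{2mB}\,\rho^k.$$

Finally, $\|d\nu/d\pi-1\|_2\le1$, so $\|\nu P^k-\pi\|_{\rm var}\le\rho^k/2$. Add the two bounds. ∎

**Proof of Lemma 4.** For a smooth density proportional to $e^{-W}$ and a smooth compactly supported vector field $U$, two integrations by parts give

$$E(\nabla W\cdot U-\mathrm{div}\,U)^2=E\Big(U^T(\nabla^2W)U+\sum_{j,l}\partial_lU_j\,\partial_jU_l\Big).\tag{6}$$

Take $U_j=\partial_jg/b_j$ and $f=-Lg$. Then

$$E_\pi f^2=E_\pi(U^TKU)+\mathcal H(g).\tag{7}$$

With $Z_j$ as above, let $F=\sum_j[(Z_j-b_j)U_j-\partial_jU_j]$. Integration by parts gives $E(F\mid X)=0$. Since $E(Z_j\mid Y)=N_j$, we also have $E(F\mid Y)=f$. Applying (6) to the conditional law of $v$ given $X$, and then integrating by parts under $\pi$,

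$$EF^2=\mathcal H(g)+E_\pi\sum_jN_jU_j^2=\mathcal H(g)+\mathcal D(g)+2E_\pi\sum_jU_j\partial_jU_j .$$

Now $2|U_j\partial_jU_j|\le b_j^{-1/2}[b_jU_j^2+(\partial_jU_j)^2]$. Therefore $EF^2\le A'E_\pi f^2$, where $A'=(1+b_0^{-1/2})A$. For $h\in L^2(\pi)$,

$$\langle h,f\rangle=E\big[(h-E(h\mid X))F\big]\le\sqrt{A'\,\mathcal E(h)}\;\|f\|_2 .$$

The functions $Lg$ are dense among functions of mean zero. Indeed, an $h\in L^2(\pi)$ orthogonal to all of them is smooth with $Lh=0$, by elliptic regularity. For test functions $\chi$ we then have $\mathcal D(\chi h)=E_\pi[h^2\sum_j(\partial_j\chi)^2/b_j]$. Taking cutoffs $\chi\uparrow1$ with gradients tending uniformly to zero shows that $h$ is constant.

It follows that $\mathrm{Var}_\pi h\le A'\mathcal E(h)$ for all $h$. ∎

**Proof of Theorem 5.** The lower bound follows from (4), as does $\Lambda\ge1$.

Klartag (2023) proved that every log-concave law on $\mathbf R^m$ satisfies $\mathrm{Var}\,g\le C\log(m+1)\,\|\mathrm{Cov}\|_{\rm op}\,E|\nabla g|^2$, with $C$ universal. Apply this to $(\sqrt{b_j}v_j)_j$, and put $c=C\Lambda\log(m+1)$. Then

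$$\mathcal D(g)=-E_\pi(gLg)\le\sqrt{c\,\mathcal D(g)}\,\|Lg\|_2,$$

so $\mathcal D(g)\le c\,E_\pi(Lg)^2$. By (7), $\mathcal H(g)\le E_\pi(Lg)^2$. Use Lemma 4 with $A=1+c$. ∎

**Proof of Lemma 6.** The function $y_jN_j(y)=\eta_jy_j^2+\sum_ia_it_{ij}y_j^2/r_i(y)$ is convex in $y$, because a square divided by a positive affine function is convex. So each coordinate on the left of the first inequality is convex in $y/\bar y$. It vanishes at $\mathbf 1$, where its gradient is the corresponding row of $K(\bar y)$. The first inequality is therefore the tangent plane inequality.

Similarly, $N_j(y)/y_j=\eta_j+\sum_ia_it_{ij}/r_i(y)$ is concave in $1/y$, by concavity of the harmonic mean. So each coordinate on the left of the second inequality is convex in $\bar y/y$, with the same value and gradient at $\mathbf 1$. ∎

For the next two proofs, put $K^\pm=K(y^\pm)$. Lemma 6 and $(*)$ give

$$\xi\,(N-b-q\mathbf 1)\ge K^+(\xi-\mathbf 1),\qquad \zeta\,(b-q\mathbf 1-N)\ge K^-(\zeta-\mathbf 1).\tag{8}$$

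We also use a standard inequality (see Bakry et al., 2008). For smooth $V>0$ and a test function $g$, integration by parts gives

$$E_\pi\Big(\frac{-LV}V\,g^2\Big)=\mathcal D(g)-E_\pi\sum_j\frac1{b_j}\Big(\partial_jg-\frac{g\,\partial_jV}V\Big)^2\le\mathcal D(g).\tag{9}$$

**Proof of Lemma 7.** At $y=y^*$ the left sides of (8) are negative. Multiplying by the nonnegative matrices $(K^\pm)^{-1}$ gives $y^-\le y^*\le y^+$.

*Moments.* The quantity $(K^+(\xi-\mathbf 1))_j$ is a nonnegative combination of the differences $\xi_j-\xi_l$, $l\ge0$. Since $q\xi_j^{q-1}(\xi_j-\xi_l)\ge\xi_j^q-\xi_l^q$, inequality (8) implies

$$b_jL\xi_j^q=-q\xi_j^q(N_j-b_j-q)\le-\big(K^+(\xi^q-\mathbf 1)\big)_j .$$

So for $\alpha>0$, the function $V=\alpha+((K^+)^{-1}D\xi^q)_j$ satisfies $V\ge\alpha$ and $-LV\ge\xi_j^q-1$. Apply (9) to cutoffs $g\uparrow1$ with $\mathcal D(g)\to0$. This gives $E_\pi(\xi_j^q\,\alpha/V)\le E_\pi(\alpha/V)\le1$. Letting $\alpha\to\infty$ gives $E_\pi\xi_j^q\le1$. The proof for $\zeta_j$ is the same.

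*Coefficients.* Put $p_{ij}^*=p_{ij}(y^*)$, $\bar\xi_i=\sum_{l\ge0}p_{il}^*\xi_l$ and $\bar\zeta_i=\sum_{l\ge0}p_{il}^*\zeta_l$. Terms with $p_{ij}^*=0$ vanish identically, and we omit them. With $y_0=y_0^*=1$,

$$\frac{r_i(y)}{r_i(y^*)}=\sum_{l\ge0}p_{il}^*\frac{y_l}{y_l^*},\qquad \frac{r_i(y^*)}{r_i(y)}\le\sum_{l\ge0}p_{il}^*\frac{y_l^*}{y_l}.$$

Both factors in the definition of $\Gamma$ are at least one. Hence, for $j\ge0$,

$$\frac1{\Gamma\zeta_j\bar\xi_i}\le\frac{p_{ij}}{p_{ij}^*}\le\Gamma\xi_j\bar\zeta_i,\qquad \frac1{\Gamma\zeta_j}\le\frac{y_j}{y_j^*}\le\Gamma\xi_j.\tag{10}$$

Because $\partial_j\partial_lW\le0$ for $j\ne l$, increasing functions are nonnegatively correlated under $\pi$ (the FKG inequality; Karlin and Rinott, 1980). After truncation, this gives $E_\pi(\xi_j\zeta_l)\le E_\pi\xi_j\,E_\pi\zeta_l\le1$. By (10), the ratios $p_{ij}/p_{ij}^*$ and $y_j/y_j^*$, and their reciprocals, all have mean at most $\Gamma$.

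*Lower covariance bound.* The minimum form of (3) now gives $E_\pi K\preceq\Gamma K_*$. We have $\mathrm{Cov}(v,N)=\mathrm{Cov}(v,Z)=I$, and $\mathrm{Cov}(N)=D-E\,\mathrm{Cov}(Z\mid Y)=E_\pi K$. By Cauchy–Schwarz,

$$\mathrm{Cov}(v)\succeq(E_\pi K)^{-1}\succeq\Gamma^{-1}K_*^{-1}.$$

*Upper covariance bound.* For strictly convex $W$, the inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}(c\cdot v)\le E_\pi(c^TK^{-1}c)$. Let $w=K_*^{-1}c$, $w_0=0$ and $\bar w_i=\sum_jp_{ij}^*w_j$. For every vector $u$ and all numbers $z_i$,

$$c\cdot u=\sum_j\eta_jy_j^*w_ju_j+\sum_ia_i\sum_{j\ge0}p_{ij}^*(w_j-\bar w_i)(u_j-z_i).$$

Choose $z_i=\sum_jp_{ij}u_j$ and apply Cauchy–Schwarz, to get

$$c^TK^{-1}c=\sup_{u\ne0}\frac{(c\cdot u)^2}{u^TKu}\le\sum_j\eta_j\frac{(y_j^*)^2}{y_j}w_j^2+\sum_ia_i\sum_{j\ge0}\frac{(p_{ij}^*)^2}{p_{ij}}(w_j-\bar w_i)^2 .$$

The mean of the right side is at most $\Gamma\,w^TK_*w=\Gamma\,c^TK_*^{-1}c$. ∎

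**Proof of Lemma 8.** Write $S=1+e^+(\xi-\mathbf 1)+e^-(\zeta-\mathbf 1)$, where $e^\pm$ are nonnegative row vectors whose entries together sum to at most one. Put $\theta=\epsilon/T$, $\sigma=1/(1-\epsilon)$ and $M^\pm=D^{-1}K^\pm$.

The matrices $(M^\pm)^{-1}$ are nonnegative, with row sums at most $T$. So the row vectors

$$c^\pm=e^\pm\sum_{h\ge0}\theta^h(M^\pm)^{-h-1}$$

are nonnegative, and they satisfy $c^\pm M^\pm=e^\pm+\theta c^\pm$ and $\theta(c^++c^-)\mathbf 1\le\sigma-1$.

Let $V=\alpha+c^+\xi+c^-\zeta$, where $\alpha=\sigma/(4\theta)$. We have

$$b_jL\xi_j=\xi_j(1+b_j-N_j),\qquad b_jL\zeta_j=\zeta_j(1-b_j+N_j),\qquad (\partial_jV)^2\le V(c_j^+\xi_j+c_j^-\zeta_j).$$

Since $q\ge1$, the chain rule and (8) give

$$\begin{aligned}
\frac{-L(V^q)}{V^q}&\ge\frac qV\sum_j\frac{c_j^+\xi_j(N_j-b_j-q)+c_j^-\zeta_j(b_j-q-N_j)}{b_j}\\
&\ge\frac qV\big[c^+M^+(\xi-\mathbf 1)+c^-M^-(\zeta-\mathbf 1)\big]\\
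&\ge\frac qV\big[\theta V+S-5\sigma/4\big].
\end{aligned}$$

Now use $V\ge\alpha$, and the inequality $(5-4s)_+\le s^{-4}$ for $s>0$. We obtain

$$\frac{-L(V^q)}{V^q}\ge q\theta\big[1-(5-4S/\sigma)_+\big]\ge q\theta\big[1-\sigma^4S^{-4}\big].$$

The lemma follows from (9), applied to $V^q$. ∎

**Proof of Theorem 9.** By Lemma 7, $\Gamma^{-1}\le(1-\rho_*)\Lambda\le\Gamma$. With Theorem 5, this proves the two bounds on $1-\rho$ that do not involve $\Delta$.

Each term of (3) has the form $c(y)(u_j-u_l)^2$. By (10) and the inequality of arithmetic and geometric means,

$$c(y)\ge\Gamma^{-2}S^{-4}c(y^*),$$

where $S=(\zeta_j+\zeta_l+2\bar\xi_i)/4$ for the coefficient $a_ip_{ij}p_{il}$, and $S=(\zeta_j+3)/4$ for the coefficient $\eta_jy_j$.

Let $g$ be a test function, $U_j=\partial_jg/b_j$ and $U_0=0$. For each term, apply Lemma 8 to $U_j-U_l$ with the corresponding $S$, and multiply by $c(y^*)$. Summing,

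$$E_\pi(U^TK_*U)\le\frac T{\epsilon q}\sum_h\frac{E_\pi[(\partial_hU)^TK_*\,\partial_hU]}{b_h}+\frac{\Gamma^2}{(1-\epsilon)^4}E_\pi(U^TKU).$$

Since $(1-\rho_*)D\preceq K_*\preceq D$, the left side is at least $(1-\rho_*)\mathcal D(g)$, and the sum over $h$ is at most $\mathcal H(g)$. Adding $(1-\rho_*)\mathcal H(g)\le\mathcal H(g)$ and using (7),

$$(1-\rho_*)\big(\mathcal D(g)+\mathcal H(g)\big)\le\max\Big\{1+\frac T{\epsilon q},\frac{\Gamma^2}{(1-\epsilon)^4}\Big\}E_\pi(Lg)^2 .$$

Lemma 4 now gives $1-\rho\ge(1-\rho_*)/\Delta$.

Finally, by Lemma 7 and Markov's inequality, all $2m$ variables $\xi_j,\zeta_j$ are at most $(4m)^{1/q}$ with probability at least $1/2$. This supplies the value of $\kappa$ for Theorem 3. ∎

**Proof of Theorem 10.** We first show that, for $\gamma>1$,

$$\text{if }\ q:=\frac{(\gamma-1)b_0}{\gamma T_*}\ge1,\ \text{ then $(*)$ holds with }\ y^*/\gamma\le y^-\le y^+\le\gamma y^*\ \text{ and }\ T\le\gamma T_*.\tag{11}$$

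Let $s=(\gamma-1)/T_*$ and $u=\mathbf 1+sK_*^{-1}b$, so that $1\le u_j\le\gamma$. Take $y^+=uy^*$ and $y^-=y^*/u$. Lemma 6 with $\bar y=y^*$ gives

$$N(y^+)-b\ge sb/\gamma,\qquad b-N(y^-)\ge sb/\gamma,$$

which imply $(*)$. Next take $y=y^*$ in Lemma 6, with $\bar y=y^+$ in the first inequality and $\bar y=y^-$ in the second. This gives $K^\pm(\mathbf 1-1/u)\ge sb/\gamma^2$. Hence $T\le\gamma^2(1-1/\gamma)/s=\gamma T_*$, proving (11).

Now choose $\gamma=1+\omega$ and $\epsilon=\omega$. Then $q=T_*/(\gamma\omega^2)\ge1/\omega$, $\Gamma\le\gamma^2$, $T/(\epsilon q)\le\gamma^2\omega$, and $b_0^{-1/2}\le\omega$. Therefore

$$\Delta\le\gamma^5(1-\omega)^{-4}\le(1-\omega)^{-9},\qquad (1+1/b_0)\Gamma\le\gamma^3,$$

and Theorem 9 gives the first claim. As in its proof, Theorem 3 applies with $\kappa=(4m)^\omega\gamma\kappa_*\le3m^\omega\kappa_*$. This gives the second claim. ∎

**Proof of Theorem 11.** We have $k_*\asymp\log B$ and $T_*\le C/(1-\rho_*)$. Couple the chain $Y'$ started at $y$ with a stationary chain $Y$, as in Lemma 1. Below, $o(1)$ terms tend to zero in probability, uniformly over coordinates and over the first $\lceil2k_*\rceil$ iterations.

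For each fixed $\gamma>1$, (11) applies with $q/\log B\to\infty$. By Lemma 7,

$$\pi\Big(\max_j|\log(Y_j/y_j^*)|>2\log\gamma\Big)\le2m\gamma^{-q}=o(1/B).$$

So the stationary path equals $(1+o(1))y^*$. Lemma 7 also gives $\Lambda=O(1)$.

The one-step Jacobian $J$ along this path satisfies

$$(J\phi)_j=\frac{\sum_iG_ip_{ij}\sum_{l\ge1}p_{il}\phi_l}{\eta_jY_j+\sum_iG_ip_{ij}} .$$

Given the current state, the numerator has mean $(1+o(1))b_j\rho_*\phi_j$ and the denominator has mean $(1+o(1))b_j$. Each of the two random sums has the form $\Sigma=\sum_ic_iG_i$ with $0\le c_i\le C$, so

$$\log Ee^{\lambda(\Sigma-E\Sigma)}\le\lambda^2C\,E\Sigma\qquad\text{for }|\lambda|\le1/(2C).$$

A deviation by any fixed multiple of $b_j$ thus has probability exponentially small in $b_0$. Since $m\le B$ and $b_0/\log B\to\infty$, a union bound gives $J\phi=(1+o(1))\rho_*\phi$ at every step. Consequently, for both values of $k$ in the theorem,

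$$(J^{(k)}\mathbf 1)_j=\rho_*^kB^{o(1)} .$$

With probability tending to one, $3/2\le y_j/Y_j^{(0)}\le2C$ for all $j$. Lemma 1 then shows that $w=\log(Y'^{(k)}/Y^{(k)})$ satisfies

$$\tfrac13J^{(k)}\mathbf 1\le\mathbf 1-e^{-w}\le w\le e^w-\mathbf 1\le2C\,J^{(k)}\mathbf 1 .$$

Hence $w_j=\rho_*^kB^{o(1)}$.

For $k=\lceil(1+c)k_*\rceil$, we get $\sum_jb_jw_j^2=B^{-c+o(1)}$, and the distance tends to zero by (5).

For $k=\lfloor(1-c)k_*\rfloor$, consider the statistic $B^{-1}\sum_jb_j\log Y_j$. Its variance under $\pi$ is at most $\Lambda/B=O(1/B)$. Its value at $Y'^{(k)}$ exceeds its value at $Y^{(k)}\sim\pi$ by $B^{-1/2+c/2+o(1)}$. By Chebyshev's inequality, the event that it exceeds its stationary mean by $B^{-1/2+c/4}$ has probability tending to one under $P^k(y,\cdot)$, and to zero under $\pi$. ∎
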